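# A bottleneck creates spurious local minima exactly when it is lossy

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every data distribution, we determine the widths at which a deep linear network with biases is free of spurious local minima for all strictly convex differentiable losses. The threshold is the least dimension $\rho$ of a linear statistic $Bx$ such that $\mathbb E[x\mid Bx,y]$ is affine in $Bx$. From width $\rho$ on, every local minimum is an optimal affine predictor. At every smaller width, some smooth strongly convex loss has a spurious local minimum. In particular, with Gaussian inputs, cross-entropy has no spurious local minima as soon as the network can express the optimum. We also prove a finite-sample guarantee for a randomly oriented teacher on deterministic, well spread inputs. It needs a number of samples linear in the input dimension, and its width requirement does not depend on the condition number of the loss.

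## 1 Introduction

Linear networks are the simplest models in which one can ask why a layered, non-convex objective should be free of spurious local minima. Two general answers are known. The quadratic loss has none at any width [3, 4]. Every convex differentiable loss has none if the network has no bottleneck [2]. Neither answer covers a classifier trained with cross-entropy through a narrow layer.

Zhang [1] reduced the problem to two layers and proved that a spurious local minimum must have full rank. That paper closes by asking when spurious local minima are absent beyond the quadratic loss. Trager, Kohn and Bruna [5] later showed that they can be present. We find the exact condition on the data that rules them out for all strictly convex losses.

Let $(x,y)$ be a random example, where $x\in\mathbb R^n$ has a finite, nonsingular covariance and $y$ lies in an arbitrary measurable space. The uniform distribution on a training set is a special case. We consider networks $x\mapsto M_k\cdots M_1x+b$ of depth $k\ge2$ whose narrowest hidden layer has width $d\geq 1$.

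Define the *reduced dimension* $\rho$ of the data as the least $r\geq 0$ for which some $B\in\mathbb R^{r\times n}$ makes
$$\mathbb E[x\mid Bx,y]\quad\text{an affine function of }Bx.$$

**Theorem 1.** *For any data distribution and any hidden widths, the following are equivalent.*

1. *$d\ge\rho$.*
2. *For every output dimension and every strictly convex differentiable loss, the network has no spurious local minima.*
3. *For every output dimension and every such loss, the network has the same infimal risk as the class of all affine maps.*

*If $d<\rho$, then (2) and (3) fail in every output dimension $m\ge d+2$, even for smooth strongly convex losses.*

Thus a bottleneck is harmless for optimization exactly when it is harmless for approximation. On a training set whose labels are all different, $\rho=n$, and the condition $d\geq n$ of [2] cannot be relaxed. In standard statistical models, $\rho$ is much smaller. Recall that $x$ is *elliptical* if it is an affine image of a vector whose law is orthogonally invariant.

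**Corollary 1.** *For a strictly convex differentiable loss, there are no spurious local minima in any of the following cases.*

1. *The input is elliptical, and the label depends on it only through $r\le d$ linear forms.*
2. *The classes are Gaussian with a common covariance, and their means lie in an affine subspace of dimension at most $d$.*
3. *The input is elliptical, $y$ is any square integrable vector, the loss has the form $\varphi(z)-\langle y,z\rangle$, and the network can express an optimal affine predictor.*

The third case includes cross-entropy. The threshold is already sharp for the logistic loss.

**Proposition 1.** *For $1\le d<r\leq n$, there is a well-specified logistic model with Gaussian inputs and $r$ binary outputs for which at least $\binom rd-1$ different predictors are spurious local minima.*

Sampling usually raises $\rho$ to $n$. For each fixed loss, however, the positive result is stable, and it needs no distributional assumption on the inputs.

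A *model* consists of a conditional law $p(\cdot\mid u)$ for the label given $u\in\mathbb R^r$, and a $C^2$ loss $\ell_y$ on $\mathbb R^m$ with $0\prec\nabla^2\ell_y\preceq\beta I$. For $u\sim N(0,I_r)$ and $y\sim p(\cdot\mid u)$, we require that $\mathbb E|\nabla\ell_y(0)|^2<\infty$ and that
$$F(Z,c)=\mathbb E[\ell_y(Zu+c)-\ell_y(0)]$$
has a minimizer $(Z^*,c^*)$. Put $r^*=\operatorname{rank}Z^*$. Multinomial logistic regression with a rank $r$ teacher is a model with $r^*=r$.

Call unit vectors $x_1,\dots,x_N$ that affinely span $\mathbb R^n$ *$(\delta,\gamma)$-spread* if, for every affine function $z$,
$$\frac n{N^2}\sum_{i,j}\langle x_i,x_j\rangle^4\le\delta,\qquad \frac1N\sum_i|z(x_i)|\ge\gamma\Big(\frac1N\sum_i z(x_i)^2\Big)^{1/2}.$$

**Theorem 2.** *Given a model and $\gamma,\varepsilon>0$, there is $\delta>0$, independent of $n$ and $N$, with the following property. Take any $(\delta,\gamma)$-spread inputs. Draw $U\in\mathbb R^{r\times n}$ with independent standard Gaussian entries, and then independent labels $y_i\sim p(\cdot\mid Ux_i)$.*

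*With probability at least $1-\varepsilon$, every local minimum of every network with $d\ge r$ has training loss no larger than that of any affine map of rank at most $r^*$. Its outputs are within $\varepsilon$ of $Z^*Ux_i+c^*$ in root mean square. In particular, there are no spurious local minima if*

- *$d=r=r^*$, or*
- *$d\ge r$ and the labels are noise-free, meaning that $\nabla\ell_y(Z^*u+c^*)=0$ almost surely.*

For independent uniform points of the sphere or of $\{\pm n^{-1/2}\}^n$, the first spread quantity has mean at most $n/N+3/n$. Standard small-ball and covariance estimates give the second condition with high probability, with an absolute $\gamma$, once $N\geq Cn$. So in high dimension a linear number of samples suffices.

**Overview of the proof.** When $d\ge\rho$, Jensen's inequality confines the rows of a local minimum to a $\rho$-dimensional space, and the full-rank property of [1] finishes the argument.

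The converse is harder, because the data are given and the labels may carry very little information. We first show that a convex loss can pin some outputs to certain features of the input and then use those features as extra labels. We spend $d-1$ units of width in this way. For the last unit we construct two competing losses. One has a unique optimal feature, and the other digs a narrow, shallow well elsewhere.

Theorem 2 combines a stable form of the Jensen argument with a second moment estimate over the teacher.

### 1.1 Related work

Baldi and Hornik [3] and Kawaguchi [4] treated the quadratic loss, and Laurent and von Brecht [2] treated networks without a bottleneck. The full-rank property appears in [1] and, in geometric form, in [5]. The counterexamples of [5] use specially chosen convex functions of the product matrix. Theorem 1 produces a counterexample on every distribution that admits one.

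For general losses with a bottleneck, the guarantees known to us depend on a restricted condition number $\kappa$ of the risk. Some require $\kappa$ to be below a small absolute constant [6, 7]. Others allow large $\kappa$ by increasing the width. For symmetric factorizations, R. Y. Zhang [8] showed that the width must exceed the optimal rank by a factor of order $\kappa^2$ in the worst case. McRae and Zhang [9] give sharp results of this kind that include asymmetric factorizations. Under our assumptions on the data no such factor is needed.

The use of Jensen's inequality under a linear conditional mean is due to Li and Duan [10], who applied it to misspecified regression. Lemma 6 is a quantitative instance of phenomena found by Diaconis and Freedman [11] and Hall and Li [12]: random projections look Gaussian and have nearly linear conditional means. Inequality (10), and the comparison through the Eckart–Young theorem at the end of the proof of Theorem 2, follow Ha, Liu and Barber [7].

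## 2 Preliminaries

**Networks and losses.** Let $M_i\in\mathbb R^{d_i\times d_{i-1}}$ with $d_0=n$ and $d_k=m$. The product $W=M_k\cdots M_1$ ranges over all matrices of rank at most $d$. A loss is a measurable family of convex differentiable functions $\ell_y:\mathbb R^m\to\mathbb R$ such that $\ell_y(Wx+b)$ is always integrable. Its risk
$$f(W,b)=\mathbb E\,\ell_y(Wx+b)$$
is convex and differentiable, and it is strictly convex if each $\ell_y$ is. A local minimum in the network parameters is *spurious* if it is not global. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\sigma_j$ for the $j$-th largest singular value.

**Normalization.** Continuous open surjections of parameter spaces preserve local minimality in both directions. We may therefore merge hidden biases into $b$, and assume that $\mathbb Ex=0$ and $\mathbb Exx^T=I$. For the same reason we may regard cross-entropy as a function of the logit differences, in which it is strictly convex.

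A conditional mean that is affine in $Bx$ equals the affine least squares fit on $Bx$. Hence there is an orthogonal projection $P$ of rank $\rho$ with $\mathbb E[x\mid Px,y]=Px$. Conditional Jensen's inequality gives
$$f(WP,b)\le f(W,b)\qquad\text{for all }W,b.\tag{1}$$

**Profiles.** Let $\mathcal X$ be the space of real affine functions of $x$, with the $L^2$ norm. We identify predictors with elements of $\mathcal X^m$. For $d<n$, let $\mathcal S$ be the compact Grassmannian of $(d+1)$-dimensional subspaces of $\mathcal X$ that contain the constants. The *profile* of a risk is
$$\Phi(S)=\min_{z\in S^m}f(z),\qquad S\in\mathcal S.$$
We use profiles only for coercive risks, where they are continuous. Adding losses on disjoint groups of outputs adds their profiles.

A non-global local minimum $S$ of $\Phi$ gives a spurious local minimum of the network. Indeed, write $S=\operatorname{span}(1,Bx)$ with $B\in\mathbb R^{d\times n}$, and write its best predictor as $ABx+b$. Factor $B$ through the layers below a narrowest hidden layer and $A$ through those above it. Nearby parameters have their outputs in a subspace $S'$ near $S$, so their risk is at least $\Phi(S')\ge\Phi(S)$. The same factorization shows that the network attains every value of $\Phi$.

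We rely on the following result. It combines the main theorem of [2] with Lemma 1 and the proof of Theorem 1 in [1]; see also [5].

**Theorem 3** ([1, 2]). *Let $f$ be a convex differentiable function of a matrix, and let $W$ be the product at a local minimum of $f(M_k\cdots M_1)$. Then either $\nabla f(W)=0$, or $W$ has rank $d$ and is a local minimum of $f$ among matrices of rank at most $d$.*

We apply it with $b$ held fixed. At a local minimum put $G=\nabla_Wf(W,b)$. Varying $b$, and multiplying $W$ on either side by matrices near the identity, shows that
$$\nabla_bf=0,\qquad W^TG=0,\qquad GW^T=0.\tag{2}$$

## 3 Proofs

Call a loss *regular* if the family $\{\ell_y\}$ contains only finitely many different functions, each smooth with Hessian between two positive multiples of $I$. An *anchor* of length $j$ is a tuple $v\in\mathcal X^j$ that minimizes the risk of a regular loss and for which $1,v_1,\dots,v_j$ are linearly independent. The empty tuple is an anchor.

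Theorem 1 rests on three claims, of which the last is the main one.

**Lemma 1.** *If $d\ge\rho$ and the loss is strictly convex, then every local minimum minimizes the risk over all affine maps.*

**Lemma 2.** *There is an anchor of every length $j\le\rho$.*

**Lemma 3.** *If $1\le d<\rho$, then the profile of some regular loss with $d+2$ outputs has a non-global local minimum.*

**Proof (Theorem 1).** If $d\ge\rho$, then Lemma 1 gives the second statement and inequality (1) gives the third.

Let $d<\rho$. Lemma 3 refutes the second statement. An anchor of length $d+1$ gives a strongly convex risk whose minimizer has rank $d+1$, which refutes the third. Further outputs can be added with the loss $|z|^2$, since this leaves the profile unchanged. ∎

**Proof (Lemma 1).** By (2) it suffices to show that $G=0$. Suppose otherwise. Then $W$ has rank $d$ by Theorem 3.

From (2) we get $\langle G,WP-W\rangle=0$. If $WP\ne W$, strict convexity gives $f(WP,b)>f(W,b)$, contrary to (1). Hence $W=WP$. Since $d\ge\rho$, the row space of $W$ is the whole range of $P$, and (2) gives $GP=0$.

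By (1), $f(W+E(I-P),b)\ge f(W,b)$ for every matrix $E$. Thus $G(I-P)=0$ as well, a contradiction. ∎

We now show how an anchor can serve as part of the label. Fix an anchor $v$ of length $j$, and put
$$\mathcal V=\operatorname{span}(1,v_1,\dots,v_j),\qquad \pi z=\mathbb E[z\mid v,y]\quad(z\in\mathcal X).$$
The map $\pi$ is the identity on $\mathcal V$. If $j<\rho$, then $\pi\mathcal X\neq\mathcal V$ by the definition of $\rho$. Equivalently, $\mathcal V+\ker\pi\ne\mathcal X$.

A *test function* is a finite linear combination of functions $\mathbf 1_Y(y)\chi(v)$, with $Y$ measurable and $\chi\in C_c^\infty(\mathbb R^j)$. For $j=0$, $\chi$ is a constant. The functionals $z\mapsto\mathbb E[\psi z]$ given by test functions $\psi$ form a linear space with common kernel $\ker\pi$. As $\mathcal X$ is finite dimensional,
$$\text{every linear functional vanishing on }\ker\pi\text{ is given by a test function.}\tag{3}$$

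An *auxiliary loss* with $q$ outputs has the form
$$a_y(z,v)-\psi(v,y)\cdot z,\qquad z\in\mathbb R^q.$$
Here $\psi$ is a vector of test functions, and $\{a_y\}$ contains finitely many different functions. Each is smooth with bounded Hessian in $(z,v)$, and is strongly convex in $z$ uniformly in $v$.

**Lemma 4.** *Let $g:\mathcal X^q\to\mathbb R$ be the risk of an auxiliary loss. There is a sequence of regular losses with $j+q$ outputs whose risks $f_\nu(w,z)$ have the following properties.*

1. *$f_\nu(v,z)\to g(z)$ for every $z$.*
2. *If $f_\nu(w_\nu,z_\nu)$ is bounded above along a subsequence, then along a further subsequence $(w_\nu,z_\nu)\to(v,z)$ for some $z$, and $\liminf f_\nu(w_\nu,z_\nu)\ge g(z)$.*

**Proof.** Let $\ell^0$ be a regular loss whose risk is minimized at $v$, shifted so that its minimal risk is zero. With $\tanh$ applied entrywise, set
$$\ell^\nu_y(w,z)=K_\nu\ell^0_y(w)+a_y(z,w)-\psi(w,y)\cdot\nu\tanh(z/\nu).$$
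For each $\nu$, the last two terms have a bounded Hessian. The final term contributes $O(1/\nu)$ to its $zz$ block, so that block is uniformly positive definite for large $\nu$. By the Schur complement criterion, $\ell^\nu$ is regular when $K_\nu$ is large enough. Choose such values with $K_\nu\to\infty$.

Let $g_\nu$ be the risk of the last two terms. Dominated convergence gives $g_\nu(w_\nu,z_\nu)\to g(z)$ whenever $(w_\nu,z_\nu)\to(v,z)$. This proves the first property.

There are constants $c,C>0$, independent of $\nu$, such that
$$f_\nu(w,z)\ge cK_\nu\|w-v\|^2+c\|z\|^2-C(1+\|w\|^2).$$
An upper bound on $f_\nu(w_\nu,z_\nu)$ therefore forces $w_\nu\to v$ and keeps $z_\nu$ bounded. The second property follows from $f_\nu\ge g_\nu$. ∎

**Proof (Lemma 2).** Let $v$ be an anchor of length $j<\rho$. By (3), some test function $\psi$ gives a nonzero functional that vanishes on $\mathcal V$. The risk $\mathbb E[z^2-\psi z]$ is nonnegative on $\mathcal V$ and takes negative values on $\mathcal X$. Its unique minimizer $t$ is therefore outside $\mathcal V$.

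Apply Lemma 4 to this risk. The minimizers of $f_\nu$ converge to $(v,t)$. Linear independence is an open condition, so for large $\nu$ they are anchors of length $j+1$. ∎

**Proof (Lemma 3).** Take an anchor $v$ of length $d-1$, so that $\dim\mathcal V=d$. Let $\mathcal S_v=\{S\in\mathcal S:S\supset\mathcal V\}$. For a pair $\psi$ of test functions, define the continuous function
$$h(S)=\max\{\mathbb E[\psi\cdot z]:z\in S^2,\ \mathbb E|z|\le1\},\qquad S\in\mathcal S,$$
where $|z|$ is the Euclidean norm in $\mathbb R^2$.

*Step 1: two objectives that disagree.* We find a scalar auxiliary loss with minimizer $t\notin\mathcal V$, and a pair $\psi$, such that $S_1=\mathcal V+\mathbb Rt$ satisfies
$$h(S_1)<h^*:=\max_{\mathcal S_v}h.\tag{4}$$
We know that $\dim\pi\mathcal X\ge d+1$.

Suppose first that $\dim\pi\mathcal X\ge d+2$. Take the scalar loss and its minimizer $t$ from the proof of Lemma 2. Then $S_1+\ker\pi\ne\mathcal X$. Let $\psi_1$ give a nonzero functional vanishing on this sum, and let $\psi_2=0$. We get $h(S_1)=0<h^*$.

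Now suppose that $\dim\pi\mathcal X=d+1$. Choose a coset $\mathcal A$ of $\ker\pi$ that does not meet $\mathcal V$. Then
$$\mathcal X=\mathcal V\oplus\mathbb Rz\oplus\ker\pi\qquad\text{for every }z\in\mathcal A.\tag{5}$$
Let $s$ be the unique minimizer of $\mathbb E\sqrt{1+z^2}$ on $\mathcal A$. Some $\xi\in\ker\pi$ has $\mathbb E[\xi\mid s,v,y]\ne0$. Otherwise (5) would make $\mathbb E[x\mid s,v,y]$ affine in $(s,v)$, and we would have $\rho\le d$.

For a suitable label set $Y$, the map $\chi\mapsto\mathbb E[\mathbf 1_Y(y)\,\xi\,\chi(s,v)]$ is thus a nonzero finite signed measure on $\mathbb R^d$. Such a measure cannot be invariant under translation of the first coordinate. Hence some $\chi\in C_c^\infty(\mathbb R^d)$ has
$$\mathbb E[\mathbf 1_Y(y)\,\xi\,\partial_1\chi(s,v)]\ne0.$$
Put $a_y(z,v)=z^2+\eta\mathbf 1_Y(y)\chi(z,v)$. For small $\eta$ this is strongly convex in $z$. For all but one value of $\eta$, its risk has a nonzero derivative at $s$ in the direction $\xi$. Fix an $\eta$ with both properties, and let $t$ minimize this risk on $\mathcal A$. Then $t\ne s$.

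The derivative of the risk at $t$ vanishes on $\ker\pi$, so by (3) it is given by a test function $\psi_0$. Thus $t$ minimizes the risk of the auxiliary loss $a_y-\psi_0z$ over all of $\mathcal X$.

By the Hahn–Banach theorem, there is a linear functional $\Lambda$ on $S_1^2$ with $\Lambda(z)\le\mathbb E|z|$ and with equality at $z=(1,t)$. Using (5), extend it by zero on $(\ker\pi)^2$. By (3), it is given by a pair $\psi$ of test functions. Then $h(S_1)=1$, whereas
$$\Lambda(1,s)=\Lambda(1,t)=\mathbb E\sqrt{1+t^2}>\mathbb E\sqrt{1+s^2}.$$
So $h(\mathcal V+\mathbb Rs)>1$, which proves (4).

*Step 2: a narrow well.* In this step all subspaces lie in $\mathcal S_v$. Let $\Phi_1$ be the profile of the scalar auxiliary loss from Step 1, shifted so that $\Phi_1(S_1)=0$. It is positive elsewhere, because $S_1$ is the only member of $\mathcal S_v$ containing $t$. By (4),
$$\alpha:=\min_{h=h^*}\Phi_1>0.$$

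Choose $c\in(0,1]$ with $c\,\mathbb E|z|^2\le(\mathbb E|z|)^2$ on $\mathcal X^2$. By compactness, there is $\lambda\in(h(S_1),h^*)$ such that $\Phi_1\ge(1-c/4)\alpha$ on $\{h\ge\lambda\}$. Define $\tau>0$ by $(h^*-\lambda)^2/(4\tau)=\alpha/2$.

Let $\Phi_2$ be the profile of the two-output loss
$$\lambda|z|-\psi\cdot z+\tau|z|^2.$$
Minimizing along rays gives
$$-\frac{(h(S)-\lambda)_+^2}{4\tau}\le\Phi_2(S)\le-c\,\frac{(h(S)-\lambda)_+^2}{4\tau}.$$
Consequently, $\Phi=\Phi_1+\Phi_2$ satisfies
$$\Phi(S_1)=0,\qquad \frac\alpha4\le\min_{h\ge\lambda}\Phi\le\Big(1-\frac c2\Big)\alpha,\qquad \min_{h=\lambda}\Phi\ge\Big(1-\frac c4\Big)\alpha.$$
In particular,
$$\min\Phi<\min_{h\ge\lambda}\Phi<\min_{h=\lambda}\Phi.\tag{6}$$
Replacing $\lambda|z|$ by $\lambda\sqrt{\zeta^2+|z|^2}$ changes $\Phi$ by at most $\lambda\zeta$. For small $\zeta>0$ we obtain an auxiliary loss with three outputs whose profile, still denoted $\Phi$, satisfies (6).

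*Step 3: returning to the original labels.* Apply Lemma 4 to this loss. The resulting regular losses have $(d-1)+3$ outputs. Let $\Phi_\nu$ be their profiles on all of $\mathcal S$. For every closed $\mathcal C\subset\mathcal S$,
$$\min_{\mathcal C}\Phi_\nu\longrightarrow\min_{\mathcal C\cap\mathcal S_v}\Phi,$$
where an empty minimum is $+\infty$. The upper bound follows from the first property in Lemma 4. The lower bound follows from the second, since any limit of subspaces containing the coordinates of $w_\nu\to v$ lies in $\mathcal S_v$.

Hence (6) holds for $\Phi_\nu$ on $\mathcal S$ when $\nu$ is large. A minimizer of $\Phi_\nu$ on $\{h\ge\lambda\}$ then lies in the open set $\{h>\lambda\}$. It is a local minimum and is not global. ∎

We turn to Theorem 2. Its first ingredient is a stable version of Lemma 1.

**Lemma 5.** *Let $f$ be a $C^2$ function of a matrix with $0\preceq\nabla^2f\preceq\beta I$. Let $W$ have rank $d$ and be a local minimum among matrices of rank at most $d$. Let $P$ be an orthogonal projection of rank at most $d$, and suppose that $\nabla^2f\succeq\mu I$, with $\mu>0$, on the segment from $WP$ to $W$. Then*
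$$\|\nabla f(W)\|_{\rm op}\le\frac{4\beta}\mu\,\|\nabla f(WP)(I-P)\|.$$

For the second ingredient, let $\hat{\mathbb E}$ denote the average over the training set. Let $\bar x$ and $\Sigma$ be the empirical mean and covariance of the inputs, and put
$$\tilde x_i=\Sigma^{-1/2}(x_i-\bar x),\qquad T=U\Sigma^{1/2},\qquad \bar u=U\bar x.$$
Then $u_i:=Ux_i=T\tilde x_i+\bar u$. Each pair $(u_i,y_i)$ has the law of the pair $(u,y)$ in the model.

**Lemma 6.** *For every square integrable scalar function $\phi(u,y)$,*
$$\mathbb E\big|\hat{\mathbb E}\phi-\mathbb E\phi\big|^2\le\delta^{1/4}\,\mathbb E\phi^2,\qquad \mathbb E\big|\hat{\mathbb E}[\phi\tilde x]-T^T\mathbb E[\phi u]\big|^2\le\delta^{1/2}\,\mathbb E\phi^2.$$

**Proof (Theorem 2).** It suffices to take any sequence of input sets with $\delta\to0$ and show that the conclusion holds with probability tending to one. Below, $o(1)$ denotes convergence to zero in probability. Write predictors as $W\tilde x+b$, put $\theta=(W,b)$, and let $f$ be the training loss. Then $\|\theta\|^2=\hat{\mathbb E}|W\tilde x+b|^2$ and $\nabla^2f\preceq\beta I$.

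*Gradients.* The vector $\bar u$ and the matrix $TT^T$ are the empirical mean and covariance of the $u_i$. By Lemma 6, we may assume that $|\bar u|\le1$ and that all $r$ singular values of $T$ lie in $[1/2,2]$.

The predictor $Zu+c$ corresponds to $\theta(Z,c)=(ZT,c+Z\bar u)$. Lemma 6, applied to the entries of $\nabla\ell_y(Zu+c)$, gives
$$\nabla f(\theta(Z,c))=\big(\nabla_ZF(Z,c)\,T,\ \nabla_cF(Z,c)\big)+o(1).\tag{7}$$
The error is Lipschitz in $(Z,c)$ with a constant depending only on the model, and $(Z,c)$ ranges over a space of fixed dimension. A finite net therefore makes (7) uniform on bounded sets. In particular, $\theta^*=\theta(Z^*,c^*)$ is bounded and $\nabla f(\theta^*)=o(1)$.

*Curvature.* We claim that for every fixed $R$ there is $\mu_R>0$ such that, with probability tending to one,
$$\nabla^2f(\theta)\succeq\mu_RI\qquad\text{for all }\|\theta\|\le R.\tag{8}$$
Put $K=\sqrt8R/\gamma$. Choose $\lambda>0$ so that, with probability at least $1-\gamma^2/16$ over $y$, we have $\nabla^2\ell_y\succeq\lambda I$ throughout the ball of radius $K$. By Lemma 6, we may assume that this fails for at most a fraction $\gamma^2/8$ of the training labels. For $\|\theta\|\le R$, Markov's inequality shows that at most another fraction $\gamma^2/8$ of the outputs leave that ball.

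Let $J$ be the set of remaining samples. For every affine $z$, the second spread condition and Cauchy–Schwarz give
$$\big(\hat{\mathbb E}[\mathbf 1_Jz^2]\big)^{1/2}\ge\hat{\mathbb E}[\mathbf 1_J|z|]\ge\frac\gamma2\big(\hat{\mathbb E}z^2\big)^{1/2}.$$
Applying this to each output coordinate proves (8) with $\mu_R=\lambda\gamma^2/4$.

*Boundedness.* By (8) and $\nabla f(\theta^*)=o(1)$, we may assume that $f(\theta)-f(\theta^*)\ge c_0$ on the unit sphere around $\theta^*$, for a fixed $c_0>0$. Convexity gives $f(\theta)-f(\theta^*)\ge c_0\|\theta-\theta^*\|$ outside that sphere. Smoothness bounds $f(0)-f(\theta^*)$ by a constant. Hence $\{f\le f(0)\}$ and $\theta^*$ lie in a ball $\|\theta\|\le R$ with $R$ fixed. Put $\mu=\mu_R$.

*Local minima.* Let $\theta=(W,b)$ come from a local minimum of a network with $d\ge r$. All estimates below are uniform in this choice. By (2) and convexity, $f(\theta)\le f(0)$, so $\theta$ lies in the ball.

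Let $P$ be the orthogonal projection onto the row space of $T$. Then $(WP,b)=\theta(Z,c)$ for a bounded pair $(Z,c)$. Since $T(I-P)=0$, equation (7) gives $\nabla_Wf(WP,b)(I-P)=o(1)$. Theorem 3 and Lemma 5 now give $\|G\|\le\sqrt m\,\|G\|_{\rm op}=o(1)$. By (8),
$$\mu\|\theta-\theta^*\|\le\|\nabla f(\theta)-\nabla f(\theta^*)\|=o(1).$$
This proves the claim about the outputs. It also shows that, when $r^*\ge1$, we may assume $\|G\|_{\rm op}\le\mu\,\sigma_{r^*}(W)$.

By (2), the nonzero singular values of $W-G/\mu$ are those of $W$ together with those of $G/\mu$. The largest $r^*$ of them can be taken from $W$. The Eckart–Young theorem therefore gives
$$\|W'-W+G/\mu\|^2\ge\|G/\mu\|^2\qquad\text{whenever }\operatorname{rank}W'\le r^*.\tag{9}$$
If $(W',b')$ lies in the ball, (8) and (9) imply
$$f(W',b')-f(W,b)\ge\langle G,W'-W\rangle+\frac\mu2\|W'-W\|^2\ge0.$$
If it lies outside, then $f(W',b')>f(0)\ge f(W,b)$. This proves the comparison of training losses.

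When $d=r^*$, the comparison covers every predictor of the network. For noise-free labels, $\theta^*$ has rank $r^*$ and almost surely minimizes every term of the training loss. In both cases every local minimum is global. ∎

**Proof (Lemma 5).** Put $G=\nabla f(W)$ and $\Delta=\|\nabla f(WP)(I-P)\|$, and assume $G\ne0$. As in (2), $W^TG=0$ and $GW^T=0$. Hence
$$\mu\|W(I-P)\|^2\le\langle G-\nabla f(WP),W(I-P)\rangle\le\Delta\|W(I-P)\|.$$
It follows that $\|W(I-P)\|\le\Delta/\mu$ and, by smoothness, that $\|G(I-P)\|\le2\beta\Delta/\mu$.

Let $p,q$ be unit singular vectors of $W$ for $\sigma=\sigma_d(W)$. Choose unit vectors $p',q'$ with $p'^TGq'=-\|G\|_{\rm op}$. They are orthogonal to the column space and the row space of $W$, respectively. The matrix
$$W_t=W+\sigma\big[(p+tp')(q+tq')^T-pq^T\big]$$
has rank at most $d$, and
$$f(W_t)-f(W)\le-\sigma t^2\|G\|_{\rm op}+\tfrac\beta2\sigma^2(2t^2+t^4).$$
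Letting $t\to0$ gives
$$\|G\|_{\rm op}\le\beta\sigma.\tag{10}$$

Let $Q$ be the orthogonal projection onto the row space of $W$. Then $\sigma\|Q(I-P)\|_{\rm op}\le\Delta/\mu$. If $\|Q(I-P)\|_{\rm op}\ge1/2$, the lemma follows from (10).

Otherwise $P$ is injective on the range of $Q$, so both projections have rank $d$. Then $\|(I-Q)P\|_{\rm op}=\|Q(I-P)\|_{\rm op}<1/2$, since both equal the sine of the largest principal angle. As $GQ=0$, we get $\|GP\|_{\rm op}\le\|G\|_{\rm op}/2$. Thus $\|G\|_{\rm op}\le2\|G(I-P)\|\le4\beta\Delta/\mu$. ∎

**Proof (Lemma 6).** Put $c_{ij}=\langle x_i,x_j\rangle$, so that $\mathbb E[u_iu_j^T]=c_{ij}I$. If $\psi(u,y)$ is orthogonal to all polynomials in $u$ of degree less than $q$, then
$$|\mathbb E[\psi(u_i,y_i)\psi(u_j,y_j)]|\le|c_{ij}|^q\,\mathbb E\psi^2.$$
This is immediate for $i=j$. For $i\ne j$, conditional independence of the labels lets us replace $\psi$ by $\mathbb E[\psi\mid u]$, and the bound follows by expanding in Hermite polynomials.

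Taking $q=1$ and $\psi=\phi-\mathbb E\phi$ proves the first estimate, because $N^{-2}\sum|c_{ij}|\le\delta^{1/4}$.

For the second, take $q=2$ and $\psi=\phi-\mathbb E\phi-\mathbb E[\phi u]\cdot u$. Since $\hat{\mathbb E}\tilde x=0$ and $\hat{\mathbb E}\tilde x\tilde x^T=I$, the vector to be bounded is $\hat{\mathbb E}[\psi\tilde x]$. Also $N^{-2}\sum\langle\tilde x_i,\tilde x_j\rangle^2=n$. Cauchy–Schwarz gives
$$\mathbb E\big|\hat{\mathbb E}[\psi\tilde x]\big|^2\le\frac{\mathbb E\psi^2}{N^2}\sum_{i,j}|\langle\tilde x_i,\tilde x_j\rangle|\,c_{ij}^2\le\sqrt n\,\sqrt{\delta/n}\ \mathbb E\phi^2.\qquad∎$$

It remains to treat the examples.

**Proof (Corollary 1).** In the first case, normalize $x$ and let $P$ project onto the span of the $r$ linear forms. The reflection $2P-I$ fixes $Px$ and preserves the law of $(x,y)$. Hence $\mathbb E[(I-P)x\mid Px,y]=0$ and $\rho\le r$.

In the second case, choose coordinates in which the common covariance is $I$, and let $P$ project onto the span of the differences of the means. Then $(I-P)x$ is independent of $(Px,y)$, so $\rho\le d$.

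In the third case, let $(W^*,b^*)$ be optimal with $\operatorname{rank}W^*\le d$, and put $y'=\nabla\varphi(W^*x+b^*)$. Optimality gives $\mathbb Ey'=\mathbb Ey$ and $\mathbb Ey'x^T=\mathbb Eyx^T$. Replacing $y$ by $y'$ leaves the risk unchanged, and the first case applies. ∎

**Proof (Proposition 1).** Let $x\sim N(0,I_n)$, and let $y_j\in\{0,1\}$ have log-odds $\omega_jx_j$ for $j\le r$. Take the $\omega_j$ distinct and close to $1$. The logistic loss is
$$\sum_j\big[\varphi(z_j)-(y_j-\tfrac12)z_j\big],\qquad \varphi(z)=\log(2\cosh(z/2)).$$
By symmetry the optimal biases are zero. Put $H(s)=\mathbb E\varphi(sx_1)$ and $c_j=H'(\omega_j)$. Row $w$ of output $j$ then has risk $H(|w|)-c_jw_j$.

For a $d$-dimensional space of rows, let $p_j$ be the squared length of the projection of $e_j$ onto it. Then $p_j\le1$ and $\sum p_j\le d$. The profile is
$$-\sum_j\Psi(c_j^2p_j),\qquad \Psi(q)=\max_{s\ge0}\big(s\sqrt q-H(s)\big).$$
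Gaussian integration by parts gives $\Psi'(q)=1/(2\mathbb E\varphi''(sx_1))$, where $H'(s)=\sqrt q$. This is continuous and strictly increasing in $q$, because $\varphi''$ decreases strictly with $|z|$. For $\omega_j$ close enough to $1$,
$$\min_jc_j^2\Psi'(c_j^2)>\max_jc_j^2\Psi'(0).$$

For any $d$-element set $I\subset\{1,\dots,r\}$ we have $\sum_{j\notin I}p_j\le\sum_{j\in I}(1-p_j)$. The displayed inequality therefore makes $\operatorname{span}(e_j:j\in I)$ a local minimum of the profile. These spaces have different optimal predictors. Only the set of the $d$ largest $\omega_j$ can give a global minimum. ∎

## 4 Conclusion

One number attached to the data decides whether a linear network is free of spurious local minima for all strictly convex losses. The same number is the least width that costs nothing in approximation. For a fixed loss and a randomly oriented teacher, the positive result persists on any sufficiently spread training set.

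Strict convexity cannot be dropped from Theorem 1. Give the inputs $\pm e_1\in\mathbb R^2$ two labels with losses $(z_1\mp1)^2+2z_2^2$, and give $\pm e_2$ a common third label with loss $2z_1^2$. Then $\rho=1$. At the optimal bias $b=0$, the risk is proportional to $(W_{11}-1)^2+2W_{12}^2+2W_{21}^2$. Rank one matrices near $e_2e_2^T$ have $W_{11}=W_{12}W_{21}/W_{22}$, so $e_2e_2^T$ is a spurious local minimum at width one.

Three questions remain open here. Lemma 1 holds without biases for centered inputs, but our proof of the converse uses the bias. The constant $\delta$ in Theorem 2 depends on the model, and we have not determined how it scales with $m$ and $r$. Finally, for noisy labels and $d>r$, Theorem 2 bounds the quality of all local minima but does not show that they are all global.

## References

[1] L. Zhang. Depth creates no more spurious local minima. arXiv:1901.09827, 2019.

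[2] T. Laurent and J. von Brecht. Deep linear networks with arbitrary loss: All local minima are global. In *ICML*, 2018.

[3] P. Baldi and K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 2(1), 1989.

[4] K. Kawaguchi. Deep learning without poor local minima. In *NeurIPS*, 2016.

[5] M. Trager, K. Kohn, and J. Bruna. Pure and spurious critical points: A geometric study of linear networks. In *ICLR*, 2020.

[6] Q. Li, Z. Zhu, and G. Tang. The non-convex geometry of low-rank matrix optimization. *Information and Inference*, 8, 2019.

[7] W. Ha, H. Liu, and R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. *SIAM Journal on Optimization*, 30, 2020.

[8] R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789, 2022.

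[9] A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.

[10] K.-C. Li and N. Duan. Regression analysis under link violation. *Annals of Statistics*, 17, 1989.

[11] P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Annals of Statistics*, 12, 1984.

[12] P. Hall and K.-C. Li. On almost linearity of low dimensional projections from high dimensional data. *Annals of Statistics*, 21, 1993.
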